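# The accuracy of normal approximation for heavy-tailed matrix correlation statistics

Claude

*Autonomous unpublished manuscript*

Tests that compare two symmetric $n\times n$ similarity matrices are often calibrated by a normal approximation to the permutation distribution of their inner product. If the standardized row sums have bounded third moments, a theorem of Barbour and Chen gives an error of order $n^{-1/2}$, provided that the centred entries, on the same scale, have bounded second moments. In this paper, we keep the assumption on the row sums, bound only the $p$th and $q$th moments of the entries of the two matrices, and find the exact order of the worst possible error. For $p=q$, the usual standardization achieves the rate $n^{-1/2}$ if and only if $p\ge16/9$. A different scaling achieves it for $p\ge5/3$, and none does so for smaller $p$. We also prove a converse for matrices sampled from fixed, integrable, non-degenerate kernels, when the two kernels have comparable tails and their large values do not cluster in rows. The error then tends to zero in probability if and only if the tails are $o(t^{-8/5})$, and is $O_P(n^{-1/2})$ if and only if they are $O(t^{-16/9})$.

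## 1. Introduction

Suppose that every pair of $n$ individuals has been given two similarity scores, $a_{ij}=a_{ji}$ and $b_{ij}=b_{ji}$. To decide whether the scores are related, one can follow Daniels (1944) and Mantel (1967), and refer their inner product to the distribution of

$$W:=\sum\nolimits'_{i,j}a_{ij}b_{\pi(i)\pi(j)}.$$

Here $\pi$ is a uniform random permutation of $[n]:=\{1,\dots,n\}$, and a prime restricts a sum to distinct indices. This distribution is commonly replaced by the normal law with the same mean and variance. However, natural scores such as reciprocal distances have a few very large values. We ask how heavy their tails can be before the approximation deteriorates.

We use the notation of Barbour & Eagleson (1986) and Barbour & Chen (2005). With $(n)_r:=n(n-1)\cdots(n-r+1)$, put

$$A_0:=\frac1{(n)_2}\sum\nolimits'_{i,j}a_{ij},\qquad a_i^*:=\frac1{n-2}\sum_{j\ne i}(a_{ij}-A_0),\qquad \tilde a_{ij}:=a_{ij}-a_i^*-a_j^*-A_0\quad(i\ne j),$$

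$$\tilde a_{ii}:=0,\qquad A_{1r}:=\frac1n\sum_i|a_i^*|^r,\qquad A_{2r}:=\frac1{(n)_2}\sum\nolimits'_{i,j}|\tilde a_{ij}|^r,$$

and likewise for $b$. The vector $a^*$ and every row of $\tilde a$ sum to zero. Let $\mu:=\mathbb EW$ and $\sigma^2:=4n^2(n-2)^2A_{12}B_{12}/(n-1)$. Barbour & Eagleson showed that $(W-\mu)/\sigma=V+\Delta$, where

$$V:=\frac{2(n-2)}\sigma\sum_ia_i^*b^*_{\pi(i)},\qquad \Delta:=\frac1\sigma\sum\nolimits'_{i,j}\tilde a_{ij}\tilde b_{\pi(i)\pi(j)}$$

are centred and uncorrelated, $\mathbb EV^2=1$, and

$$\delta^2:=\mathbb E\Delta^2=\frac{(n-1)^3}{2n(n-2)^2(n-3)}\,\frac{A_{22}B_{22}}{A_{12}B_{12}}.\tag{1.1}$$

There are three errors of interest, all measured in the Kolmogorov distance $d_K$:

$$D_{\rm lin}:=d_K\big(\mathcal L(W),\mathcal N(\mu,\sigma^2)\big),\qquad D_{\rm var}:=d_K\big(\mathcal L(W),\mathcal N(\mu,\operatorname{Var}W)\big),$$

$$D_{\rm opt}:=\inf_{m\in\mathbb R,\,s>0}d_K\big(\mathcal L(W),\mathcal N(m,s^2)\big).$$

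The second belongs to the usual standardized test, and the third bounds the error of every normal approximation from below. By the triangle inequality,

$$|D_{\rm var}-H(\delta)|\le D_{\rm lin},\qquad |D_{\rm lin}-H(\delta)|\le D_{\rm var},\tag{1.2}$$

where $H(\delta):=d_K(\mathcal N(0,1),\mathcal N(0,1+\delta^2))\asymp\min(1,\delta^2)$, and $H(\delta)\sim\delta^2/\sqrt{8\pi e}$ as $\delta\to0$.

For the linear part, the theorem of Bolthausen (1984) gives

$$d_K(\mathcal L(V),\mathcal N(0,1))\le C\delta_1,\qquad \delta_1:=n^{-1/2}A_{13}B_{13}(A_{12}B_{12})^{-3/2},\tag{1.3}$$

with $C$ universal. Zhao *et al.* (1997) bounded the error for $W$ using third moments of the entries. Barbour & Chen (2005) needed only second moments, and proved that

$$\max(D_{\rm lin},D_{\rm var})\le C(\delta_1+\delta).\tag{1.4}$$

More recently, Liu, Shao & Xu (2026) have obtained relative error bounds, under boundedness conditions on the entries and on their row sums.

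To see how far (1.4) can be improved, fix $M\ge2$, and let $\mathcal M_n(p,q)$ consist of the pairs $(a,b)$ with

$$A_{12}=B_{12}=1,\qquad \max(A_{13},B_{13},A_{2p},B_{2q})\le M.$$

The first condition merely fixes the scale. Suppose that $4/3\le p\le2$ and $p\le q<\infty$, and set

$$\gamma:=\frac32-\frac2p.$$

Comparing $\ell^2$ and $\ell^p$ norms gives $A_{22}=O(n^{4/p-2})$, so that

$$\delta^2=O(n^{4/p+4/q-5})\quad(q\le2),\qquad \delta^2=O(n^{-2\gamma})\quad(q\ge2).\tag{1.5}$$

These orders are attained. Thus (1.4) yields the rate $n^{-1/2}$ only when $p=2$.

In Theorems 2.2 and 3.4, we show that each of the three errors satisfies

$$\sup_{\mathcal M_n(p,q)}D_\bullet\ \asymp\ \min\{1,\ n^{-1/2}+n^{-\theta_\bullet}\},\tag{1.6}$$

with the following exponents.

| | $q\le2$ | $2\le q\le3$ | $q\ge3$ |
|---|---|---|---|
| $\theta_{\rm lin}$ | $q\gamma$ | $2\gamma$ | $2\gamma$ |
| $\theta_{\rm var}$ | $5-4/p-4/q$ | $q\gamma$ | $3\gamma$ |
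| $\theta_{\rm opt}$ | $q\gamma$ | $q\gamma$ | $3\gamma$ |

The classes are nested, so the other values of $p\le q$ are settled as well. The order is $1$ for $p<4/3$. It is $n^{-1/2}$ for $p>2$, where the first example of Section 2 still applies.

In particular, $D_{\rm var}=O(n^{-1/2})$ throughout $\mathcal M_n(p,q)$, for $p\le q$, if and only if

$$p\ge\frac32,\qquad \frac4p+\frac1q\le3,\qquad \frac1p+\frac1q\le\frac98.$$

Any positive exponent that (1.4) gives for $D_{\rm var}$ can therefore be multiplied by a factor between two and three, until it reaches $1/2$, and the table gives the best factor. On the other hand, the set of $(p,q)$ for which $D_{\rm var}$ tends uniformly to zero cannot be enlarged at all. Although (1.4) applies to both scalings, neither dominates the other. Scaling by $\sqrt{\operatorname{Var}W}$ is optimal for $q\ge2$, whereas

$$\theta_{\rm lin}-\theta_{\rm var}=(2-q)(2/q-\gamma)>0\qquad(q<2).\tag{1.7}$$

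The closest precedent is the theory of $U$-statistics of independent observations. There, a kernel moment of order $5/3$ suffices for the rate $n^{-1/2}$ (Korolyuk & Borovskikh 1986, Friedrich 1989), and Bentkus, Götze & Zitikis (1994) showed that $5/3$ cannot be reduced. The same number is our threshold for $D_{\rm lin}$ and $D_{\rm opt}$ when $p=q$. The permutation problem has two further features. Its variance is always finite, and may be inflated by a single improbable match, which leads to the threshold $16/9$. Also, one matrix can compensate for the other, which lowers the threshold to $3/2$ when $q\ge3$.

The lower bounds are not confined to specially constructed arrays. In Section 4, the matrices are sampled from fixed kernels satisfying a regularity condition. Theorem 4.3 shows that, for $3/2<p<2$, each exponent in the table that lies in $(0,1/2)$ is attained by *every* regular pair of kernels with tails of orders $t^{-p}$ and $t^{-q}$. For regular kernels with comparable tails, Theorem 4.4 gives necessary and sufficient conditions for convergence and for each power rate up to $n^{-1/2}$, as Ibragimov (1966) did for sums. In that setting, the sufficient condition $\delta_1+\delta\to0$ is also necessary for $D_{\rm var}\to0$.

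Our upper bounds use two ideas from work on $U$-statistics. One is to condition outside a block whose length depends on the frequency; see Callaert & Janssen (1978) and van Zwet (1984). The other is that, once a mixed moment has been accounted for, the remainder enters through its variance; see Alberink & Bentkus (2002), Bentkus, Jing & Zhou (2009) and Jing *et al.* (2026). For $q>2$, we need one further term of the expansion. Independence is supplied by the familiar device of randomly switching disjoint pairs. Other randomization inequalities for these statistics are given by Zou *et al.* (2026).

**Example:** Let $(Y_i)$ and $(Z_i)$ each be a uniform random sample from the unit square, and take $a_{ij}=|Y_i-Y_j|^{-\alpha}$ and $b_{ij}=|Z_i-Z_j|^{-\alpha}$, where $0<\alpha<2$. The bound (1.4) is of order $n^{-1/2}$ only for $\alpha<1$, which excludes the reciprocal distance. By Theorem 4.4, $D_{\rm var}=O_P(n^{-1/2})$ exactly when $\alpha\le9/8$, and $D_{\rm var}\to0$ in probability exactly when $\alpha<5/4$. Between these values, Theorem 4.3 gives $D_{\rm var}\sim\delta^2/\sqrt{8\pi e}$ in probability. For $5/4\le\alpha<4/3$, the usual approximation fails, although $D_{\rm lin}\to0$ by Lemma 4.1.

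## 2. Lower bounds

In this section and the next, $A_{12}=B_{12}=1$ and $n$ is sufficiently large. Positive constants $c$ and $C$ depend only on $p$, $q$ and $M$, and may change from line to line. Writing $x_i:=a_i^*$ and $y_l:=b_l^*$, we have

$$V=\kappa\sum_ix_iy_{\pi(i)},\qquad \kappa:=\sqrt{n-1}/n,\qquad \sigma\sim2n^{3/2}.$$

Any centred vector $x$, and any symmetric matrix $\tilde a$ with zero diagonal and zero row sums, are obtained by taking $a_{ij}:=x_i+x_j+\tilde a_{ij}$. We may therefore specify the two parts separately.

In all our examples, $x=y$. This vector has $\lfloor n/2\rfloor$ entries equal to each of $\pm\{n/(2\lfloor n/2\rfloor)\}^{1/2}$, and one zero if $n$ is odd, so that $A_{13}=B_{13}\to1$. Let $\Pi$ be the symmetric matrix whose only non-zero entries on or above the diagonal are

$$\Pi_{12}=\Pi_{34}=2,\qquad \Pi_{13}=\Pi_{14}=\Pi_{23}=\Pi_{24}=-1.$$

Its rows sum to zero, but the cubes of its entries do not. The first lemma shows that the resulting skewness cannot be removed by a change of location or scale. As usual, $\Phi$ and $\varphi$ denote the standard normal distribution function and density.

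**Lemma 2.1:** *Let $x$ and $y$ be as above, and let $\tilde a$ be a multiple of $\Pi$. There are absolute constants $c_0,c,C>0$ such that, if $|\Delta|\le c_0$ for all $\pi$, then*

$$D_{\rm opt}\ge c|\mathbb E\Delta^3|-C(\mathbb E\Delta^4+n^{-1/2}),\qquad D_{\rm lin}\ge c\,\mathbb E\Delta^2-C(\mathbb E\Delta^4+n^{-1/2}).$$

**Proof:** The values $\pi(1),\dots,\pi(4)$ determine $\Delta$. Given these values, $V$ is a constant plus a linear permutation statistic on $n-4$ points, and has mean $O(n^{-1/2})$ and variance $1+O(n^{-1})$. Let $F$ be the distribution function of $V+\Delta$, and put $w:=\mathbb E\Delta^4+n^{-1/2}$. Applying (1.3) conditionally, and then Taylor's theorem, gives

$$F(z)=\mathbb E\Phi(z-\Delta)+O(n^{-1/2})=\Phi(z)-\tfrac12z\varphi(z)\mathbb E\Delta^2-\tfrac16(z^2-1)\varphi(z)\mathbb E\Delta^3+O(w).$$

Taking $z=1$ proves the second assertion.

For small $c_0$, the values $F(0)$ and $F(\pm1)$ lie in $[0.1,0.9]$, and both $(\mathbb E\Delta^2)^2$ and $(\mathbb E\Delta^3)^2$ are at most $w$. Hence

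$$\Phi^{-1}(F(1))+\Phi^{-1}(F(-1))-2\Phi^{-1}(F(0))=-\tfrac13\mathbb E\Delta^3+O(w).$$

The left-hand side vanishes if $F$ is replaced by any normal distribution function. Since $\Phi^{-1}$ is Lipschitz on $[0.05,0.95]$, the first assertion follows. ∎

**Theorem 2.2:** *Let $4/3\le p\le2$, $p\le q<\infty$ and $M\ge2$. For each of the three errors, and for all large $n$,*

$$\sup_{\mathcal M_n(p,q)}D_\bullet\ge c\min\{1,\ n^{-1/2}+n^{-\theta_\bullet}\}.$$

**Proof:** First take $\tilde a=\tilde b=0$. Then $V$ has variance $1$ and lies on a lattice of span at least $\kappa$. By Chebyshev's inequality, it has an atom of mass at least $cn^{-1/2}$, so $D_{\rm opt}\ge cn^{-1/2}$. It remains to treat the exponents smaller than $1/2$.

From now on, let $\tilde a:=\varepsilon n^{2/p}\Pi$, where $\varepsilon$ is a small absolute constant, so that $A_{2p}\le1$. Let $1\le h\le n^\gamma$ satisfy $h^q\le n^{1/2}$. Write $l\sim m$ if the cyclic distance between the distinct points $l,m\in[n]$ is at most $\lfloor\varepsilon nh^{-q}\rfloor$. This defines a regular graph with edge density $\rho\sim2\varepsilon h^{-q}$. Set

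$$\tilde b_{lm}:=h(\mathbf 1\{l\sim m\}-\rho),\qquad l\ne m.$$

The rows of $\tilde b$ sum to zero, and $B_{2q}\le2\rho h^q\le1$. Moreover, $\Delta=\lambda S$, where

$$\lambda:=\frac{2\varepsilon n^{2/p}h}{\sigma}\sim\varepsilon hn^{-\gamma},\qquad S:=\sum_{i<j\le4}\Pi_{ij}\mathbf 1\{\pi(i)\sim\pi(j)\}.$$

Each of the six events in $S$ has probability $\rho$, and any two occur together with probability at most $2\rho^2$. Therefore

$$\mathbb ES^2=12\rho+O(\rho^2),\qquad \mathbb ES^3=12\rho+O(\rho^2),\qquad \mathbb ES^4=O(\rho),\qquad |S|\le4.$$

Both $\rho$ and $\lambda$ are $O(\varepsilon)$. If $\varepsilon$ is small enough, Lemma 2.1 thus gives

$$D_{\rm opt}\ge ch^{3-q}n^{-3\gamma}-Cn^{-1/2},\qquad D_{\rm lin}\ge ch^{2-q}n^{-2\gamma}-Cn^{-1/2}.$$

The choice $h=1$ gives the exponent $3\gamma$ for all three errors, and $2\gamma$ for $D_{\rm lin}$. If $q\gamma<1/2$, the choice $h=n^\gamma$ is allowed, and gives the exponent $q\gamma$ for all three.

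Only $D_{\rm var}$ with $q\le2$ remains. For this, take $\tilde b:=\varepsilon n^{2/q}\Pi$, so that again $B_{2q}\le1$. Then $\Delta=0$ unless $\pi$ maps two points of $[4]$ into $[4]$, which has probability $O(n^{-2})$. Hence $D_{\rm lin}\le Cn^{-1/2}$, by (1.3). But (1.1) gives $\delta^2\asymp n^{4/p+4/q-5}$, and (1.2) completes the proof. ∎

**Remark:** Without information beyond $\delta_1$ and $\delta$, the term $\delta$ in (1.4) cannot be improved. Let $n$ be even, and let $\tilde a_{ij}=\tilde b_{ij}$ be a multiple of $x_ix_j+1/(n-1)$ for $i\neq j$. Then $\Delta=\varepsilon(V^2-1)$ with $\varepsilon\asymp\delta$, and (1.3) gives $\mathbb P[W\le\mu]=\frac12+\varphi(0)\varepsilon+O(\varepsilon^3+n^{-1/2})$. Here all the entries are large whenever $\delta\gg n^{-1/2}$. The bounds on $A_{2p}$ and $B_{2q}$ rule this out.

## 3. Matching upper bounds

Let $(a,b)\in\mathcal M_n(p,q)$. We assume that $p>4/3$, since there is nothing to prove when $\gamma=0$. Two cases are treated together:

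$$(d,r)=(1,\min(q,2)),\qquad\text{or}\qquad q>2\ \text{ and }\ (d,r)=(2,\min(q,3)).$$

Here $d$ will be the order of a Taylor expansion in $\Delta$. In either case, put $\varepsilon_n:=n^{-1/2}+n^{-r\gamma}$.

For a transposition $\tau$, define $\nabla_\tau F(\pi):=\frac12\{F(\pi)-F(\pi\tau)\}$. These operators are orthogonal projections, and they commute when the transpositions are disjoint. For $\tau=(i\,i')$,

$$\begin{aligned}\nabla_\tau V&=\tfrac12\kappa(x_i-x_{i'})(y_{\pi(i)}-y_{\pi(i')}),\\ \nabla_\tau\Delta&=\sigma^{-1}\sum_{j\ne i,i'}(\tilde a_{ij}-\tilde a_{i'j})(\tilde b_{\pi(i)\pi(j)}-\tilde b_{\pi(i')\pi(j)}).\end{aligned}\tag{3.1}$$

For a quadruple $\omega=(i,i',j,j')$, let $\pi\omega$ be its image under $\pi$, and put

$$a_\omega:=\tilde a_{ij}-\tilde a_{i'j}-\tilde a_{ij'}+\tilde a_{i'j'},\qquad Q_\omega:=\frac{a_\omega b_{\pi\omega}}{2\sigma}.$$

If the four indices are distinct, the tildes can be omitted, and

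$$\nabla_{(i\,i')}\nabla_{(j\,j')}W=\tfrac12a_\omega b_{\pi\omega}.\tag{3.2}$$

In this case $Q_\omega$ is *odd* under both transpositions, meaning that it changes sign when $\pi$ is replaced by $\pi\tau$.

**Lemma 3.1:** *We have $\|\Delta\|_r\le Cn^{-\gamma}$ and*

$$\Delta=\frac1{2(n-1)(n-2)}\sum\nolimits'_\omega Q_\omega.\tag{3.3}$$

**Proof:** Fix $i\ne j$. Since the rows of $\tilde a$ sum to zero, the sum of $a_\omega$ over the admissible $i',j'$ is

$$\{(n-2)(n-3)+2(n-3)+2\}\tilde a_{ij}=(n-1)(n-2)\tilde a_{ij}.$$

The four terms of $b_{\pi\omega}$ contribute equally to $\sum'_\omega a_\omega b_{\pi\omega}$, and (3.3) follows.

Now choose $k:=\lfloor n/2\rfloor$ disjoint ordered pairs $(i_u,i'_u)$ uniformly at random, independently of $\pi$. Put $\omega(u,v):=(i_u,i'_u,i_v,i'_v)$ and $S:=\sum_{u<v}Q_{\omega(u,v)}$. By (3.3),

$$\mathbb E(S\mid\pi)=\frac{k(k-1)}{n(n-3)}\Delta,$$

so it suffices to bound $\|S\|_r$ for each fixed choice of the pairs.

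Switching each pair independently with probability $1/2$ preserves the law of $\pi$. It multiplies $Q_{\omega(u,v)}$ by $\xi_u\xi_v$, where the $\xi_u$ are independent symmetric signs. The $L^4$ norm of a quadratic polynomial in such signs is at most three times its $L^2$ norm (Bonami 1970). With $s:=\min(r,2)$, we obtain

$$\|S\|_r\le3\Big\|\Big(\sum_{u<v}Q_{\omega(u,v)}^2\Big)^{1/2}\Big\|_r\le3\Big(\sum_{u<v}\|Q_{\omega(u,v)}\|_r^s\Big)^{1/s}\le\frac{CB_{2r}^{1/r}}{\sigma}\Big(\sum\nolimits'_{i,j}|\tilde a_{ij}|^s\Big)^{1/s}.$$

The middle step compares $\ell^2$ and $\ell^r$ norms if $r\le2$, and is Minkowski's inequality otherwise. Since $s\ge p$ and $r\le q$, the last expression is at most $Cn^{2/p-3/2}$. ∎

The next lemma controls the high frequencies and the Taylor remainder. Its proof switches only pairs whose rows contain no exceptionally large entries. This smooths $V$, but changes $\Delta$ very little. Write

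$$f(t):=\mathbb Ee^{\mathrm it(V+\Delta)},\quad \psi(t):=\mathbb Ee^{\mathrm itV},\quad h_1(z):=e^{\mathrm iz}-1-\mathrm iz,\quad h_2(z):=h_1(z)+z^2/2,$$

and let $\pi_J$ denote the restriction of $\pi$ to $J$.

**Lemma 3.2:** *There is a constant $0<c_1\le1$ such that, with $T:=c_1\sqrt n$,*

$$|\mathbb E(e^{\mathrm itV}\mid\pi_J)|\le e^{-ct^2}\qquad(|t|\le T,\ |J|\le12),\tag{3.4}$$

*and*

$$\int_{\log n\le|t|\le T}|f(t)|\frac{dt}{|t|}+\int_{|t|\le\log n}\big|\mathbb E\{h_d(t\Delta)e^{\mathrm itV}\}\big|\frac{dt}{|t|}\le C\varepsilon_n.\tag{3.5}$$

**Proof:** By the Cauchy–Schwarz inequality, $n^{-1}\sum_i|x_i|\ge1/M$. The positive and negative parts of $x$ therefore each have average at least $1/(2M)$. Values of modulus below $1/(8M)$ or above $3M$ contribute at most $1/(4M)$ to either average. Hence, for each sign, at least $n/(12M^2)$ of the numbers $\pm x_i$ lie in $[1/(8M),3M]$.

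Put $\eta:=1/(24M^3)$ and $q_2:=\min(q,2)$. By Markov's inequality, there are sets $I^\pm$ and $L^\pm$, each of size at least $\eta n$, such that

$$\pm x_i\in[\eta,1/\eta],\quad\sum_j|\tilde a_{ij}|^p\le n/\eta\qquad(i\in I^\pm),$$

$$\pm y_l\in[\eta,1/\eta],\quad\sum_j|\tilde b_{lj}|^{q_2}\le n/\eta\qquad(l\in L^\pm).$$

Fix $k:=\lfloor\eta n/8\rfloor$ disjoint transpositions $\tau_u=(i_u\,i'_u)$, with $i_u\in I^+\setminus J$ and $i'_u\in I^-\setminus J$. Call $u$ *active* if one of $\pi(i_u),\pi(i'_u)$ belongs to $L^+$ and the other to $L^-$. For $m\le k$, let $\nu_m$ count the active $u\le m$. Given $\pi_J$ and the images of the earlier pairs, $u$ is active with probability at least $\eta^2/4$. Consequently,

$$\mathbb E(e^{-s\nu_m}\mid\pi_J)\le e^{-csm}\quad(0\le s\le1),\qquad \mathbb P[\nu_k<cn]\le e^{-cn}.\tag{3.6}$$

Let $\mathcal F_m$ record all of $\pi$, except for the order of the two images of each active pair $u\le m$. Given $\mathcal F_m$, these orders are independent symmetric signs $\xi_u$, and

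$$V=\mathbb E(V\mid\mathcal F_m)+\sum_u\ell_u\xi_u,\qquad 2\eta^2\kappa\le|\ell_u|\le2\eta^{-2}\kappa.$$

Taking $c_1:=\eta^2/2$, we have $|\cos(t\ell_u)|\le e^{-ct^2/n}$ for $|t|\le T$, and so

$$|\mathbb E(e^{\mathrm itV}\mid\mathcal F_m)|\le e^{-ct^2\nu_m/n}.\tag{3.7}$$

With $m=k$, this and (3.6) prove (3.4).

For the rest of the proof, take $J=\emptyset$, and write $\Delta=U+R$, where $U:=\mathbb E(\Delta\mid\mathcal F_m)$. Each term of $\Delta$ depends on at most two signs, so that $R=\sum_ug_u\xi_u+\sum_{u<v}g_{uv}\xi_u\xi_v$, with $\mathcal F_m$-measurable coefficients. By orthogonality,

$$\mathbb ER^2\le\sum_{u\le m}\mathbb E\{(\nabla_{\tau_u}\Delta)^2;\ u\text{ active}\}.$$

Given $\pi(i_u)$ and $\pi(i'_u)$, the sum in (3.1) is a linear permutation statistic with two centred score vectors. Its second moment is the product of their squared $\ell^2$ norms, divided by $n-3$. When $u$ is active, these squared norms are at most $Cn^{2/p}$ and $Cn^{2/q_2}$. Thus

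$$\mathbb ER^2\le C\beta^2m/n,\qquad \beta^2:=n^{2/p+2/q_2-3}\in[n^{-1},1].$$

If $q\ge2$, then $\beta^2=n^{-1/2-\gamma}$. If $q<2$, then $\beta^2\le n^{-2\gamma}$ and $r<2$. In both cases,

$$\beta^2\log^5n\le C\varepsilon_n.\tag{3.8}$$

Suppose that $\log n\le|t|\le T$. We have

$$f(t)=\mathbb E\{e^{\mathrm it(V+U)}(1+\mathrm itR)\}+O(t^2\mathbb ER^2).$$

Multiplication by a monomial of $R$ affects at most two of the cosine factors that led to (3.7). The moduli of the coefficients of $R$ sum to at most $n\{\mathbb E(R^2\mid\mathcal F_m)\}^{1/2}$. Hence (3.6) and the Cauchy–Schwarz inequality give

$$|f(t)|\le Cn^{3/2}e^{-ct^2m/n}+C\beta^2t^2m/n.$$

Choose $m:=\lceil C_0nt^{-2}\log n\rceil$, with $C_0$ large; then $m\le k$ for large $n$. It follows that $|f(t)|\le C\beta^2\log n$, and (3.8) bounds the first integral in (3.5).

For the second integral, take $m=k$. Since $d\le r\le d+1$, we have $|h_d(z)|+|h'_d(z)|^2\le C|z|^r$ and $|h''_d|\le2$. Therefore

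$$|h_d(t\Delta)-h_d(tU)|\le C|tR|\,|tU|^{r/2}+t^2R^2.$$

Lemma 3.1 gives $\mathbb E|U|^r\le Cn^{-r\gamma}$, and crudely $|U|\le\max_\pi|\Delta|\le Cn^{3/2}$. Applying (3.6) and (3.7) to the term containing $h_d(tU)$, we find that

$$|\mathbb E\{h_d(t\Delta)e^{\mathrm itV}\}|\le C|t|^r\big(n^{-r\gamma}e^{-ct^2}+n^5e^{-cn}\big)+C|t|^{1+r/2}\beta n^{-r\gamma/2}+Ct^2\beta^2.$$

The second integral is thus at most $C(n^{-r\gamma}+\beta^2\log^5n)$, and (3.8) applies again. ∎

It remains to estimate the terms of the expansion itself.

**Lemma 3.3:** *For $|t|\le T$, we have $|\mathbb E\{\Delta e^{\mathrm itV}\}|\le C\varepsilon_ne^{-ct^2}$. If $d=2$, then also*

$$|\mathbb E\{\Delta^2e^{\mathrm itV}\}-\delta^2\psi(t)|\le C\varepsilon_ne^{-ct^2}.$$

**Proof:** Let $F$ be a function of $\pi_J$, where $|J|\le8$, that is odd under disjoint transpositions $\tau_1,\dots,\tau_v$ of $J$. Then

$$\mathbb E\{Fe^{\mathrm itV}\}=\mathbb E\{F\,\nabla_{\tau_1}\cdots\nabla_{\tau_v}e^{\mathrm itV}\}.$$

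The repeated difference is $e^{\mathrm itV}$ times a function of $\pi_J$ of modulus $\prod_u|\sin(t\nabla_{\tau_u}V)|$. Using (3.4), and absorbing $|t|^v$ into the exponential, we get

$$|\mathbb E\{Fe^{\mathrm itV}\}|\le Ce^{-ct^2}\,\mathbb E\Big\{|F|\prod_{u\le v}|\nabla_{\tau_u}V|\Big\}.\tag{3.9}$$

Write $\operatorname{av}$ for an average over unrestricted indices. The average of a non-negative function over at most eight distinct indices is at most a constant times its unrestricted average. Put $p':=p/(p-1)$ and $\zeta:=(1/p-2/3)_+\le1/12$. Since $\frac12-6\zeta=\min(\frac12,3\gamma)$,

$$n^{-1/2+4\zeta}\le\min(1,\varepsilon_n).\tag{3.10}$$

From $A_{13}\le M$ we have $\max_i|x_i|\le(Mn)^{1/3}$, and hence $(\operatorname{av}_i|x_i|^{p'})^{1/p'}\le Cn^\zeta$. Hölder's inequality now gives

$$\operatorname{av}_\omega|a_\omega|\,|x_i-x_{i'}|\,|x_j-x_{j'}|\le Cn^{2\zeta}.\tag{3.11}$$

The same holds for $b$ and $y$, because $q\ge p$. Applying (3.9) to each term of (3.3), and using (3.1), yields

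$$|\mathbb E\{\Delta e^{\mathrm itV}\}|\le Ce^{-ct^2}n^2\sigma^{-1}\kappa^2n^{4\zeta}\le Ce^{-ct^2}n^{-1/2+4\zeta}.$$

This proves the first assertion.

For the second, (3.3) shows that it is enough to bound

$$n^{-4}\sum\nolimits'_\omega\sum\nolimits'_{\omega'}\big|\mathbb E\{Q_\omega Q_{\omega'}(e^{\mathrm itV}-\psi(t))\}\big|.\tag{3.12}$$

We divide the terms according to the number of indices common to $\omega$ and $\omega'$.

*No common index.* The product $Q_\omega Q_{\omega'}$ is odd under four disjoint transpositions, and in particular has mean zero. By (3.9) and (3.11), these terms contribute at most $Ce^{-ct^2}(n^{-1/2+4\zeta})^2$.

*One common index.* Reversing either pair of $\omega$, or exchanging the two pairs, leaves $Q_\omega$ unchanged. We may therefore suppose that the common index comes first in both quadruples. The product is odd under the transpositions of the two second pairs, and again has mean zero. By (3.9), the contribution is at most

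$$Ce^{-ct^2}n^3\sigma^{-2}\kappa^2K_aK_b,\qquad K_a:=\operatorname{av}_i\big(\operatorname{av}_{i',j,j'}|a_\omega|\,|x_j-x_{j'}|\big)^2,$$

with $K_b$ defined analogously. As $q>2$, the Cauchy–Schwarz inequality gives $K_b\le C$. Hölder's inequality gives

$$K_a\le Cn^{2\zeta}\operatorname{av}_i\big(1+\operatorname{av}_j|\tilde a_{ij}|^p\big)^{2/p}\le Cn^{2\zeta+2/p-1}\le Cn^{1/3+4\zeta}.$$

These terms thus contribute at most $Ce^{-ct^2}n^{-2/3+4\zeta}$. By (3.10), both this bound and the previous one are small enough.

*At least two common indices.* Let $J$ be the set of all the indices involved, so that $|J|\le6$, and put $X_J:=\mathbb E(e^{\mathrm itV}\mid\pi_J)-\psi(t)$. We estimate $X_J$ by a coupling.

Choose a uniform injection $\upsilon:J\to[n]$, and extend it to a permutation fixing every point outside $J^+:=J\cup\upsilon(J)$. Let $\pi'$ be an independent uniform permutation, and realize $\pi$ as $\pi'\upsilon$. Then $\pi'$ is independent of $\pi_J$, so that

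$$X_J=\mathbb E(e^{\mathrm itV(\pi)}-e^{\mathrm itV(\pi')}\mid\pi_J).$$

Also, $\pi$ is independent of $\upsilon$, and the difference $\Gamma:=V(\pi)-V(\pi')$ is determined by $\upsilon$ and $\pi_{J^+}$. It satisfies

$$\|\Gamma\|_3\le24\kappa\max_i|x_i|\,B_{13}^{1/3}\le Cn^{-1/6}.$$

Conditioning on $\upsilon$ and $\pi_{J^+}$, and using (3.4), we obtain $|X_J|\le Ce^{-ct^2}\mathbb E(\min(1,|\Gamma|)\mid\pi_J)$. For $s:=r/(r-2)\ge3$, we have $\min(1,|\Gamma|)^s\le|\Gamma|^3$, and therefore

$$\|X_J\|_s\le Ce^{-ct^2}n^{-1/(2s)}.$$

By Hölder's inequality, the corresponding term of (3.12) is at most $\frac12(\|Q_\omega\|_r^2+\|Q_{\omega'}\|_r^2)\|X_J\|_s$. Each $\omega$ has $O(n^2)$ partners $\omega'$ of this kind, and

$$\sum\nolimits'_\omega\|Q_\omega\|_r^2\le C\sigma^{-2}n^2\sum\nolimits'_{i,j}\tilde a_{ij}^2\le Cn^{2-2\gamma}.$$

The total contribution is thus at most

$$Ce^{-ct^2}n^{-2\gamma-1/(2s)}=Ce^{-ct^2}(n^{-r\gamma})^{2/r}(n^{-1/2})^{1-2/r}\le Ce^{-ct^2}\varepsilon_n.\qquad∎$$

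**Theorem 3.4:** *Let $4/3\le p\le2$ and $p\le q<\infty$. For every $(a,b)\in\mathcal M_n(p,q)$, each of the three errors satisfies*

$$D_\bullet\le C(n^{-1/2}+n^{-\theta_\bullet}),$$

*where $C$ depends only on $p$, $q$ and $M$.*

**Proof:** We use the following smoothing inequality (Petrov 1975, Chapter V, Theorem 1). If $F$ and $G$ are distribution functions with characteristic functions $f$ and $g$, then, for an absolute constant $C$,

$$\sup_z|F(z)-G(z)|\le C\int_{-T}^T\frac{|f(t)-g(t)|}{|t|}\,dt+C\sup_z\{G(z+1/T)-G(z)\}.\tag{3.13}$$

Let $F$ be the distribution function of $V+\Delta$.

If $d=1$, let $G$ be that of $V$. The last term in (3.13) is $O(n^{-1/2})$, by (1.3), and

$$f(t)-g(t)=\mathrm it\,\mathbb E\{\Delta e^{\mathrm itV}\}+\mathbb E\{h_1(t\Delta)e^{\mathrm itV}\}.$$

Use this identity for $|t|\le\log n$, and bound $|f|$ and $|g|$ separately for larger $|t|$. Lemmas 3.2 and 3.3 show that the integral is $O(\varepsilon_n)$. With (1.3), this proves the bound for $D_{\rm lin}$.

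If $d=2$, let $G$ be the distribution function of $V+\delta N$, where $N$ is standard normal and independent of $\pi$. By (1.3), $G$ is within $Cn^{-1/2}$ of $\mathcal N(0,1+\delta^2)$. Now $g(t)=\psi(t)e^{-\delta^2t^2/2}$, and

$$\begin{aligned}f(t)-g(t)={}&\mathrm it\,\mathbb E\{\Delta e^{\mathrm itV}\}-\tfrac12t^2\big(\mathbb E\{\Delta^2e^{\mathrm itV}\}-\delta^2\psi(t)\big)\\&+\mathbb E\{h_2(t\Delta)e^{\mathrm itV}\}+O(\delta^4t^4|\psi(t)|).\end{aligned}$$

Since $\delta^4\le Cn^{-4\gamma}\le C\varepsilon_n$, the same argument proves the bound for $D_{\rm var}$ when $q>2$.

For $q\le2$, the bound for $D_{\rm var}$ follows from that for $D_{\rm lin}$, by (1.2), (1.5) and (1.7). Finally, $D_{\rm opt}\le\min(D_{\rm lin},D_{\rm var})$. ∎

Theorems 2.2 and 3.4 together establish (1.6).

## 4. Sampled matrices

We now take $a_{ij}=a(Y_i,Y_j)$ and $b_{ij}=b(Z_i,Z_j)$, for fixed symmetric integrable kernels $a$ and $b$. Each of $(Y_i)$ and $(Z_i)$ is an independent and identically distributed sequence, but the two sequences may depend on each other. The errors $D_\bullet$, like $\mu$, $\sigma$, $\delta$ and $\operatorname{Var}W$, are computed with the data held fixed, and $\mathbb P_\pi$ denotes the corresponding probability. An error is taken to be $1$ if its scale vanishes. Constants may now depend on the kernels. Put

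$$a_1(y):=\mathbb Ea(y,Y_1)-\mathbb Ea_{12},\qquad G_a(t):=\mathbb P[|a_{12}|>t],$$

and define $b_1$ and $G_b$ similarly.

**Lemma 4.1:** *Let $3/2\le p\le2$ and $p\le q<\infty$. Suppose that $\mathbb E|a_{12}|^p$ and $\mathbb E|b_{12}|^q$ are finite, and that $\mathbb E|a_1(Y_1)|^3$ and $\mathbb E|b_1(Z_1)|^3$ are finite and positive. Then $A_{12}$ and $B_{12}$ converge in probability to positive constants, $\delta_1=O_P(n^{-1/2})$, and*

$$D_\bullet=O_P(n^{-1/2}+n^{-\theta_\bullet}).$$

**Proof:** The vector $a^*$ is obtained by centring the numbers $a_1(Y_i)+R_i$, where

$$R_i:=\frac1{n-2}\sum_{j\ne i}\{a_{ij}-\mathbb Ea_{12}-a_1(Y_i)-a_1(Y_j)\}.$$

Given $Y_i$, the summands are independent and centred. For such variables, $\mathbb E|\sum_jX_j|^{3/2}\le2\sum_j\mathbb E|X_j|^{3/2}$ (von Bahr & Esseen 1965). Hence $\sum_i|R_i|^{3/2}=O_P(n^{1/2})$. Comparing norms, $\sum_iR_i^2=O_P(n^{2/3})$ and $\sum_i|R_i|^3=O_P(n)$.

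It follows that $A_{12}\to\mathbb Ea_1(Y_1)^2$ in probability, and that $A_{13}=O_P(1)$. By Jensen's inequality, $A_{2p}\le Cn^{-2}\sum'_{i,j}|a_{ij}|^p=O_P(1)$. The same reasoning applies to $b$. After rescaling, the matrices therefore belong to $\mathcal M_n(p,q)$ with probability as close to $1$ as we wish, if $M$ and $n$ are large. Now apply Theorem 3.4. ∎

We call the kernel $a$ *regular* if $a_1(Y_1)$ is not almost surely zero and, for some constant $K\ge1$,

$$\mathbb P[|a(y,Y_1)|>t]\le KG_a(t)\qquad\text{for all }y\text{ and all }t\ge0.\tag{4.1}$$

Thus no individual is much more prone to large scores than a typical one. The condition implies that $\mathbb E|a(y,Y_1)|$ is bounded in $y$, and hence that $a_1$ is bounded. The kernel in the Example is regular, with $G_a(t)\asymp t^{-2/\alpha}$ as $t\to\infty$. Its conditional mean is continuous and non-constant, being $2^\alpha$ times as large at the centre of the square as at a corner.

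**Lemma 4.2:** *Let $a$ and $b$ be regular, and let $s=s_n$ and $t=t_n$ tend to infinity, with $G_a(s)G_b(t)>0$. With probability at least*

$$1-\frac C{n^2G_a(s)}-\frac C{n^2G_b(t)}-o(1),$$

*we have both*

$$A_{22}B_{22}\ge c\,s^2G_a(s)\,t^2G_b(t)\tag{4.2}$$

*and*

$$\inf_{m\in\mathbb R}\mathbb P_\pi[|W-m|\ge st/32]\ge G_b(t)/16.\tag{4.3}$$

**Proof:** The proportion of pairs with $|a_{ij}|>s$ has mean $g:=G_a(s)$. By (4.1), its variance is at most $C(g/n^2+g^2/n)$. It is therefore at least $g/2$, except with probability at most $C/(n^2g)+C/n$.

Now consider the quadruples of distinct indices for which $|a_{ij}|>s$ and one of $|a_{i'j}|$, $|a_{ij'}|$, $|a_{i'j'}|$ exceeds $s/4$. Their proportion has mean at most $3KgG_a(s/4)=o(g)$. Outside a further event of probability $o(1)$, a proportion at least $g/4$ of all quadruples thus have $|a_\omega|>s/4$. The mean of $a_\omega^2$ over the quadruples is at most $16A_{22}$. Arguing in the same way for $b$, we obtain (4.2).

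Fix an $\omega$ with $|a_\omega|>s/4$. With $\mathbb P_\pi$-probability at least $G_b(t)/4$, the double difference in (3.2) has modulus greater than $st/32$. One of the four values of $W$ that enter it must then differ from $m$ by at least $st/32$. All four have the same distribution, which proves (4.3). ∎

**Theorem 4.3:** *Let $a$ and $b$ be regular, with $G_a(t)\asymp t^{-p}$ and $G_b(t)\asymp t^{-q}$ as $t\to\infty$, where $3/2<p<2$ and $p\le q<\infty$. Whenever $0<\theta_\bullet<1/2$,*

$$\frac{\log D_\bullet}{\log n}\to-\theta_\bullet\qquad\text{in probability}.$$

*If, in addition, the error is $D_{\rm var}$ and $q<2$, or is $D_{\rm lin}$ and $q>2$, then $D_\bullet/\delta^2\to(8\pi e)^{-1/2}$ in probability.*

**Proof:** The exponents are continuous in $(p,q)$. The upper bounds thus follow from Lemma 4.1, applied with slightly smaller indices. In particular, $D_{\rm lin}\to0$ in probability. For the lower bounds, take $s:=n^{2/p-\varepsilon}$ in Lemma 4.2, with $\varepsilon>0$ small.

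Suppose first that $\theta_\bullet=\theta_{\rm opt}$. Since $3\gamma>1/2$, this exponent equals $q\gamma$. With $t:=n^{\gamma+2\varepsilon}$, (4.3) shows that, with probability tending to $1$,

$$\inf_m\mathbb P_\pi[|W-m|\ge n^{3/2+\varepsilon}/32]\ge cn^{-q(\gamma+2\varepsilon)}.$$

If $D_{\rm lin}\le1/10$, any normal law within distance $1/10$ of $\mathcal L(W)$ gives mass at least $1/2$ to $[\mu-2\sigma,\mu+2\sigma]$. Its standard deviation is then at most $C\sigma=O_P(n^{3/2})$. Its mass at distance $n^{3/2+\varepsilon}/32$ or more from its mean is therefore smaller than any power of $1/n$. Hence $D_{\rm opt}\ge cn^{-q(\gamma+2\varepsilon)}$ with probability tending to $1$, as required.

The remaining cases are the two in the last sentence of the theorem, and in both $\theta_\bullet<\theta_{\rm opt}$. Take $t:=n^{2/q-\varepsilon}$ if $q<2$, and $t:=n^\varepsilon$ if $q>2$. By (1.1) and (4.2), $\delta^2\ge n^{-\theta_\bullet-C\varepsilon}$ with probability tending to $1$. The other one of $D_{\rm lin}$ and $D_{\rm var}$ has exponent $\theta_{\rm opt}$, and so is $o_P(\delta^2)$. Both errors tend to zero. Thus (1.2) gives first $\delta\to0$, and then $D_\bullet/\delta^2\to(8\pi e)^{-1/2}$, in probability. The lower bound follows. ∎

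Our last theorem makes no assumption about the shape of the tails.

**Theorem 4.4:** *Let $a$ and $b$ be regular, and suppose that $G_b(t)\asymp G_a(t)=:G(t)$ as $t\to\infty$.*

(i) *$D_{\rm var}\to0$ in probability if and only if $G(t)=o(t^{-8/5})$. This is also equivalent to $\delta_1+\delta\to0$ in probability.*

(ii) *For $8/5<p\le16/9$, we have $D_{\rm var}=O_P(n^{8/p-5})$ if and only if $G(t)=O(t^{-p})$. In particular, $D_{\rm var}=O_P(n^{-1/2})$ if and only if $G(t)=O(t^{-16/9})$.*

**Proof:** We begin with two observations. First, for any $\Lambda>0$,

$$\mathbb P\Big[\sum\nolimits'_{i,j}a_{ij}^2>\Lambda^2\Big]\le n^2\,\mathbb E\min(1,a_{12}^2/\Lambda^2)=\frac{2n^2}{\Lambda^2}\int_0^\Lambda tG(t)\,dt.\tag{4.4}$$

If $G(t)=O(t^{-s})$ with $3/2<s<2$, it follows that $A_{22}$ and $B_{22}$ are $O_P(n^{4/s-2})$. By (1.1) and Lemma 4.1,

$$G(t)=O(t^{-s})\quad\Longrightarrow\quad\delta^2=O_P(n^{8/s-5}).\tag{4.5}$$

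The same implication holds with $o$ and $o_P$.

Second, let $t_k\to\infty$ with $G(t_k)>0$, and consider the sample sizes

$$n=n_k:=\big\lceil\{L/G(t_k)\}^{1/2}\big\rceil.\tag{4.6}$$

If the constant $L$ is large enough, (4.2) and (4.3) hold at the levels $s=t=t_k$ with probability at least $3/4$, for all large $k$.

*Part (i).* If $G(t)=o(t^{-8/5})$, then $\delta_1+\delta\to0$ in probability, by Lemma 4.1 and (4.5). This in turn implies that $D_{\rm var}\to0$, by (1.4).

Suppose instead that $\limsup t^{8/5}G(t)>0$. We select levels at which the largest entries dominate, by the classical device of Pólya peaks. Whether or not $t^{8/5}G(t)$ is bounded, there are $u_k\to\infty$ with

$$u_k^{8/5}G(u_k)\ge c\max\Big\{1,\ \sup_{t\le u_k}t^{8/5}G(t)\Big\}.$$

Since $a$ is integrable, $tG(t)$ is bounded. Choose $t_k\ge u_k$ with $t_kG(t_k)\ge\frac12\sup_{t\ge u_k}tG(t)$. Then

$$t_k^{8/5}G(t_k)\ge c,\qquad G(t)\le CG(t_k)\max\{(t_k/t)^{8/5},\ t_k/t\}\quad(t>0).$$

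With $n$ as in (4.6), the first inequality gives $t_k\ge cn^{5/4}$. The second, with (4.4), gives $\sum'_{i,j}a_{ij}^2=O_P(t_k^2)$. Hence $A_{22}=O_P(t_k^2n^{-2})$. Because $\mathbb E|a(y,Y_1)|$ is bounded, we also have

$$A_{12}\le Cn^{-3}\Big(\sum\nolimits'_{i,j}a_{ij}^2+\sum\nolimits'_{i,j,l}|a_{ij}a_{il}|\Big)=O_P(t_k^2n^{-3}+1)=O_P(t_k^2n^{-5/2}).$$

The same estimates hold for $b$, so that

$$\operatorname{Var}W\le C(n^3A_{12}B_{12}+n^2A_{22}B_{22})=O_P(t_k^4n^{-2}).$$

Put $W^*:=(W-\mu)/\sqrt{\operatorname{Var}W}$. By (4.3), with probability at least $1/2$,

$$\mathbb P_\pi[|W^*|\ge cn]\ge cn^{-2}.$$

On this event, a fixed part of the variance comes from values of order at least $n$. There is thus a constant $c_2>0$ such that, for each fixed $\Lambda$ and all large $k$,

$$\mathbb E_\pi\min\{(W^*)^2,\Lambda^2\}\le1-c_2.$$

Choose $\Lambda$ so that the corresponding standard normal expectation exceeds $1-c_2/2$. The two expectations differ by at most $2\Lambda^2D_{\rm var}$. Hence $D_{\rm var}$ does not tend to zero in probability.

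*Part (ii).* Either condition implies that $G(t)=o(t^{-8/5})$, by part (i), so Lemma 4.1 is available.

We first reverse (4.5). Suppose that $t_k^sG(t_k)\to\infty$ along a sequence $t_k\to\infty$. For the sample sizes (4.6), we then have $t_k/n^{2/s}\to\infty$. By (4.2), $\delta^2\ge ct_k^4n^{-5}$ with probability at least $1/2$. Thus

$$G(t)=O(t^{-s})\quad\Longleftrightarrow\quad\delta^2=O_P(n^{8/s-5})\qquad(3/2<s<2).\tag{4.7}$$

Now let $p_1:=\sup\{s\le p:\ G(t)=O(t^{-s})\}$, so that $8/5\le p_1\le p$. Both kernels have finite moments of every order below $p_1$. At the point $(p_1,p_1)$, (1.7) gives $\theta_{\rm lin}>5-8/p_1$. By Lemma 4.1 and continuity, there is therefore a $p_2>p_1$ such that

$$D_{\rm lin}=O_P(n^{-1/2}+n^{8/p_2-5}).\tag{4.8}$$

Note also that $8/p-5\ge-1/2$, because $p\le16/9$.

If $G(t)=O(t^{-p})$, then $p_1=p$, and (1.2), (4.7) and (4.8) give $D_{\rm var}=O_P(n^{8/p-5})$.

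Conversely, suppose that $D_{\rm var}=O_P(n^{8/p-5})$, and put $s:=\min(p,p_2)$. By (1.2) and (4.8), $\delta^2=O_P(n^{8/s-5})$. Hence $G(t)=O(t^{-s})$, by (4.7). The definition of $p_1$ now gives $s\le p_1<p_2$, and so $s=p$. ∎
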